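# Mixed Submodular Cover: Public-Private Data Summarization with Non-Monotone Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Public-private data summarization looks for one small summary that satisfies many users, each with her own submodular utility. Its guarantees require every utility to be monotone. However, the movie recommendation objective that motivates the model is monotone for users who want personalization and non-monotone for users who want diversity. We ask what it costs to serve both kinds of users with one summary.

We determine this cost exactly. Suppose that monotone users must receive a $1-\delta$ fraction of their target, where $\delta\le 1/4$, and the other users a fraction $b$. Up to an arbitrarily small loss in utility, this is possible in polynomial time if and only if $b\le 2\sqrt\delta-2\delta$. The best possible ratio between the size of the summary and the optimum is then $\max\{\ln(1/\delta),\,b/\delta\}$. Our algorithm, MIXCOVER, attains these bounds for any fixed number of users. It also attains them for arbitrarily many users when single items have a small effect on utilities, and we show that such a condition is needed. The matching lower bounds hold in the value oracle model with only two users.

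## 1 Introduction

Mirzasoleiman, Zadimoghaddam and Karbasi [1] introduced public-private data summarization for services that build one summary for a whole population. Each user sees the public items of the summary together with her own private items, and scores them with a submodular function. The task is to bring every user to a target utility $Q$ with few items. Their algorithm, FASTCOVER, truncates the utilities at $Q$, adds them up, and covers the sum. This works when all utilities are monotone.

Their first application does not always meet this assumption. Each user chooses a weight between a personalization term, which is monotone, and a diversity term, which is a graph cut. Additional movies never hurt a user at one end of this scale, while a user at the other end gets no utility from the full catalog. An item added for one user can therefore harm another.

In this paper, we ask *what a non-monotone user costs the rest of the population*. Three quantities are involved: the share $1-\delta$ of the target that monotone users receive, the share $b$ that the other users receive, and the factor $\beta$ by which the summary is larger than the optimum. For every $\delta\in(0,1/4]$, we prove that a triple $(\delta,b,\beta)$ is achievable in polynomial time exactly when

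$$b\le 2\sqrt\delta-2\delta\qquad\text{and}\qquad \beta\ge\max\Big\{\ln\frac1\delta,\ \frac b\delta\Big\}.\tag{1}$$

Monotone users alone need $\beta=\ln(1/\delta)$, so (1) describes three regimes. A share of up to $\delta\ln(1/\delta)$ is free. Larger shares cost size linearly, at the rate $1/\delta$. Shares above $2\sqrt\delta-2\delta$ cannot be guaranteed at any size. At the largest share, a single non-monotone user raises the size factor from $\ln(1/\delta)$ to $2/\sqrt\delta-2$.

| Monotone share $1-\delta$ | Size factor, monotone users only | Free share | Largest share $b$ | Size factor at that share |
|---|---|---|---|---|
| 3/4 | 1.39 | 0.347 | 1/2 | 2 |
| 8/9 | 2.20 | 0.244 | 4/9 | 4 |
| 0.99 | 4.61 | 0.046 | 0.18 | 18 |

MIXCOVER rests on a rule that converts a fractional guess of the optimal summary into sampling probabilities. The rule does not depend on the users, and it is optimal for both kinds at once. Any user who is dissatisfied with the result can compute a direction that improves the guess.

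## 2 Problem Statement: Summarization for a Mixed Population

As in [1], a dataset $\mathbb V$ of $n$ items consists of public data $\mathbb V^P$ and disjoint private sets $\mathbb V_u$, one for each user $u\in\mathbb U$. User $u$ has a non-negative submodular utility $f_u$, which she applies to the whole visible part $S\cap(\mathbb V^P\cup\mathbb V_u)$ of a summary $S$. We write $f_u(S)$ for this value. It is a submodular function on $\mathbb V$, and we access it through a real-valued oracle. A set is a *cover* if it gives every user utility at least $Q>0$. We assume that a cover exists, and let

$$\mathrm{OPT}=\arg\min_{S\subseteq\mathbb V}|S|\quad\text{such that}\quad f_u(S)\ge Q\ \ \forall u\in\mathbb U.$$

Some users are declared *monotone*, and their utilities never decrease when items are added. The others are *general*. We set $a_u=1-\delta$ for monotone users and $a_u=b$ for general users. The triple $(\delta,b,\beta)$ is *achievable* if, for every fixed $\epsilon>0$ and every fixed number of users, a polynomial-time algorithm finds, with probability at least $1/2$, a set $S$ with

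$$|S|\le\lceil\beta|\mathrm{OPT}|\rceil\qquad\text{and}\qquad f_u(S)\ge(a_u-\epsilon)Q\ \ \forall u\in\mathbb U.\tag{2}$$

Large populations call for one more notion. A cover $O$ is *$\ell$-stable* if

$$f_u(T)\ge Q\,(1-|T\triangle O|/\ell)\qquad\forall u\in\mathbb U,\ T\subseteq\mathbb V.\tag{3}$$

If no single item changes a utility by more than $Q/\ell$, then every cover is $\ell$-stable.

The multilinear extension $F(x)$ of a set function $f$ is the expected value of $f$ on a set that contains each item $i$ independently with probability $x_i$. It is affine in each coordinate. If $f$ is submodular, then

$$x\le y\ \Longrightarrow\ \partial_iF(x)\ge\partial_iF(y)\quad\text{for all } i.\tag{4}$$

**Related Work:** For monotone users, the reduction in [1] leads to the greedy bound of Wolsey [2]. Several monotone functions can also be maximized simultaneously, when their number is fixed [3] or small relative to the budget [4]. For one non-monotone function, no share above $1/2$ is achievable [5]. Crawford [6] obtained the share $1/2-\epsilon$ with size factor $O(1/\epsilon^2)$, and Feldman and Kuhnle [7] reduced the factor to $O(1/\epsilon)$. Measured continuous greedy [8], run for time $\beta$, gives $1-e^{-\beta}$ for a monotone function and $\beta e^{-\beta}$ for a general one. These values correspond to the free share in (1). Simultaneous approximation of explicitly given cut functions and other constraint satisfaction problems is studied in [9].

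The closest techniques come from recent work on maximizing a single non-monotone function over a down-closed set [10, 11, 12]. These papers compare the value at a transformed point with the optimum, up to a linear term. Aggarwal and Du [11] reach the ratio $2\sqrt3-3$ with a map that is exponential on small coordinates and linear-fractional on large ones. Our Lemma A.1 is a version of the ordered two-chain comparison for the maps $p\mapsto p/(B+p)$ in [12, Appendix A]; see also [10]. That comparison descends from double greedy [13] and its unevenly weighted analysis [14]. We only add the freedom to choose each coordinate from an interval, so the guarantee for one general user should be credited to this line of work. The exponential weights in Lemma A.2 are in the spirit of non-oblivious local search [15], and our oracle lower bounds use the symmetry gap method of Vondrák [16].

To our knowledge, the trade-off (1) has not been considered before. The main new steps are the comparison that gives monotone users their full share at the same point (Lemma A.2), and the proof that the resulting region cannot be enlarged.

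## 3 Applications of Mixed Summarization

### 3.1 Personalized Movie Recommendation

For similarities $s_{i,j}\ge0$, the utility in [1, Eq. (3)] is

$$f_u(S)=\alpha_u\sum_{i\in S,\ j\in\mathbb V_u}s_{i,j}+(1-\alpha_u)\sum_{i\in S,\ j\in\mathbb V^P\setminus S}s_{i,j}.$$

It is monotone for $\alpha_u=1$. For $\alpha_u=0$ it is a cut function, which vanishes on both $\emptyset$ and $\mathbb V^P$. Truncation then destroys submodularity. For example, take the graph with edges $\{1,2\}$ and $\{3,4\}$, and truncate its cut function at $1$. The sets $\{1,3\}$ and $\{1,2\}$ have values $1$ and $0$, while their union and intersection both have value $1$.

A user with an intermediate $\alpha_u$ can be treated as general. She can also set a separate target for each term and, after rescaling, take part as one user of each kind.

### 3.2 Reach in Social Networks

The dominating set objective $|\mathcal N(S)\cup S|$ of [1] is monotone. A user who counts only the members reached outside the selected set has utility $|\mathcal N(S)\setminus S|$. This function is non-negative and submodular, but it vanishes when everyone is selected.

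## 4 MIXCOVER for Mixed Submodular Cover

Fix $\delta\in(0,1/4]$ and $b\le2\sqrt\delta-2\delta$. Applying $\ln y\le y-1$ to $y=1/\sqrt\delta$ gives $\delta\ln(1/\delta)\le2\sqrt\delta-2\delta$. We may therefore raise $b$ to $\delta\ln(1/\delta)$ if it is smaller, without changing the size factor in (1). Set $\beta=b/\delta$ and $c=1-\delta-b$. Our assumptions become

$$\delta+b+c=1,\qquad b^2\le4\delta c,\qquad \delta e^\beta\ge1.\tag{5}$$

MIXCOVER, shown in Alg. 1, maintains a fractional guess $p\in[0,1]^{\mathbb V}$ of the optimal summary. It converts this guess into probabilities $x_i=\phi(p_i)$, where

$$\phi(t)=\min\{1-e^{-\beta t},\ c+bt\}.$$

Since $\phi(t)\le\beta t$, a set sampled from $x$ has expected size at most $\beta\sum_ip_i$. The linear branch keeps the probabilities low enough to protect the general users.

We scale the utilities so that $Q=1$, and let $\ell=\lceil16\epsilon^{-2}\ln(4|\mathbb U|)\rceil$. In place of truncation, we use the standard Lipschitz envelope

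$$\hat f_u(S)=\min_{T\subseteq\mathbb V}\big\{f_u(T)+|S\triangle T|/\ell\big\},$$

which preserves submodularity. Let $F_u$ be its multilinear extension. Values of $F_u$ and of the vector in Alg. 2 are estimated by sampling.

> **Algorithm 1: MIXCOVER**
>
> For $k=0,1,\dots,n$:
> 1. Set $p\leftarrow0$ and $P\leftarrow\{q\in[0,1]^{\mathbb V}:\sum_iq_i\le k\}$.
> 2. Set $x\leftarrow\phi(p)$ and estimate every $F_u(x)$ to within $\epsilon/8$.
> 3. If the estimate of some user $u$ is below $a_u-3\epsilon/8$:
>    - Compute an estimate $\tilde g$ of DIRECTION$(u,p)$, to within $\epsilon/(8n)$ in each coordinate.
>    - Replace $p$ by the Euclidean projection of $p+\frac{\epsilon}{8n}\tilde g$ onto $P$.
>    - Go to the next $k$ if more than $64nk/\epsilon^2$ updates have been made for this $k$. Otherwise go to line 2.
> 4. Sample 20 sets from $x$. Return any sample $S$ with $|S|\le\lceil\beta k\rceil$ and $f_u(S)\ge a_u-\epsilon$ for all $u$, if there is one.

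For a partition $\mathbb V=A\cup B$, we write $(y,v)$ for the vector that equals $y$ on $A$ and $v$ on $B$. We also set $c'=\delta(e^\beta-1-\beta)$. By (5), we have $c'\ge c>0$.

> **Algorithm 2: DIRECTION$(u,p)$**
> 1. Let $F=F_u$ and $x=\phi(p)$. Set $A=\mathbb V$ if $u$ is general, and $A=\{i:x_i=c+bp_i\}$ if $u$ is monotone. Set $B=\mathbb V\setminus A$.
> 2. Sort $A$ by non-decreasing $c_i=c-\dfrac{c+bp_i-x_i}{1-x_i}$.
> 3. For $i\in A$, obtain $X^i$ and $Y^i$ from $x$ by setting $i$ and all later items of $A$ to $0$ and to $1$, respectively. Set
> $$g_i=b\big[(1-x_i)\,\partial_iF(X^i)+x_i\,\partial_iF(Y^i)\big].$$
> 4. Let $v(s)=(1-e^{-sp_j})_{j\in B}$. For $i\in B$, set
> $$g_i=\delta\int_0^\beta e^{-sp_i}\Big[\partial_iF(\mathbf 0,v(s))+\frac c{c'}(e^s-1)\,\partial_iF(\mathbf 1,v(s))\Big]ds.$$
> 5. Return $g$.

**Theorem 4.1.** *Fix $\delta\in(0,1/4]$ and $0\le b\le2\sqrt\delta-2\delta$, and let $\beta=\max\{\ln(1/\delta),b/\delta\}$. Let $\epsilon\in(0,1)$ and $\ell=\lceil16\epsilon^{-2}\ln(4|\mathbb U|)\rceil$.*

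*(a)* MIXCOVER *runs in time polynomial in $n$, $|\mathbb U|$ and $1/\epsilon$. If there is an $\ell$-stable cover $O$, then with probability at least $0.99$ it returns a set $S$ with $|S|\le\lceil\beta|O|\rceil$ and $f_u(S)\ge(a_u-\epsilon)Q$ for all users.*

*(b) With no stability assumption, $n^{O(\ell|\mathbb U|)}$ runs of* MIXCOVER *find a set satisfying (2) with probability at least $0.99$.*

For example, a summary of size $2|\mathrm{OPT}|$ gives almost $Q/2$ to every user and almost $3Q/4$ to every monotone user. Neither the size factor nor the bound on the number of updates depends on $|\mathbb U|$. The full proof is in Appendix A, and we outline it here.

**Proof sketch.** *The central fact is that, for every set $O$, the output $g$ of* DIRECTION *satisfies*

$$F_u(\phi(p))\ \ge\ a_u\hat f_u(O)-\langle g,\mathbf 1_O-p\rangle.\tag{6}$$

*For a general user, we move the points $\mathbf 0$, $\mathbf 1_O$ and $\mathbf 1$ to $x$, one coordinate at a time. The condition $b^2\le4\delta c$ lets the changes at the outer points pay for the loss at the middle point. For a monotone user, we do this only on $A$, and grow the coordinates in $B$ continuously. The condition $\delta e^\beta\ge1$ then supplies the missing share $c$.*

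*A stable cover has $\hat f_u(O)\ge1$. By (6), the vector of a dissatisfied user has a positive inner product with $\mathbf 1_O-p$. Each update thus brings $p$ closer to $\mathbf 1_O$, whichever user caused it, as in the perceptron algorithm. Once the updates stop, concentration shows that one sample serves all users.* ☐

## 5 Lower Bounds

The next theorem shows that no point outside the region (1) is achievable.

**Theorem 5.1.** *Fix $\delta\in(0,1/4]$, $b\in[0,1]$ and $\beta>0$ that violate (1). There is an $\epsilon>0$ such that, for infinitely many $n$, every randomized algorithm that satisfies (2) with probability at least $1/2$ needs $e^{\Omega(n)}$ value queries. This holds with one monotone user and one general user, even if each item changes a utility by only $O(Q/n)$. If $b>2\sqrt\delta-2\delta$, it holds with no restriction on $|S|$.*

Letting $\delta$ tend to zero shows that the exact coverage of [1] does not extend to mixed populations. An efficient algorithm that fully covers the monotone users cannot promise any fixed positive share to the others.

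The bound $\beta\ge b/\delta$ comes from the following conflict. The monotone user forces the summary to contain a $1-\delta$ fraction of some pool of items. These items block the ones that the general user values. An algorithm cannot tell which items block which, so only a $\delta$ fraction of what it selects for her is useful.

We also show that the logarithmic stability in Theorem 4.1(a) has the right order.

**Theorem 5.2.** *Given an instance that has a cover, it is NP-hard to find a set of any size that gives positive utility to every user. This holds even when no item changes a utility by more than $Q/\ell$, for some $\ell\ge\frac17\log_2|\mathbb U|$.*

Both theorems are proved in Appendix A.

## 6 Conclusion

We determined the trade-off between the size of a shared summary and the utilities of monotone and non-monotone users, whenever the monotone users ask for at least three quarters of their target. We do not characterize the range $\delta>1/4$. Our lower bounds concern arbitrary utilities given by oracles, so explicit objectives such as those of Section 3 may allow more. Finally, MIXCOVER makes polynomially many sequential updates, and we have not evaluated it experimentally. It is open whether (1) can be reached in as few rounds as FASTCOVER uses.

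# A Omitted Proofs

We first establish (6). In the next two lemmas, $f$ is any non-negative submodular function, $F$ is its multilinear extension, and $O\subseteq\mathbb V$ and $p\in[0,1]^{\mathbb V}$ are arbitrary. We write $x=\phi(p)$, $o=\mathbf 1_O$ and $d=o-p$. The restrictions of a vector $y$ to $A$ and $B$ are $y_A$ and $y_B$.

**Lemma A.1.** *Let $\mathbb V=A\cup B$ be any partition, and define $c_i$ and $g_i$ for $i\in A$ by lines 2 and 3 of Alg. 2. Let $c_{\min}=\min_{i\in A}c_i$, with $c_{\min}=c$ if $A$ is empty. Then $c_{\min}\ge0$ and*

$$F(x)\ \ge\ \delta F(\mathbf 0,x_B)+bF(o_A,x_B)+c_{\min}F(\mathbf 1,x_B)-\sum_{i\in A}g_id_i.$$

*Proof.* If $A$ is empty, the claim follows from $\delta+b+c=1$. Otherwise, define $\gamma_i=\delta x_i-bp_i(1-x_i)$. We first show that $\gamma_i\ge0$, which is equivalent to

$$x_i\ge\frac{bp_i}{\delta+bp_i}=\frac{\beta p_i}{1+\beta p_i}.$$

The exponential branch of $\phi$ satisfies this because $e^{\beta p_i}\ge1+\beta p_i$. The linear branch satisfies it because, by (5),

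$$(c+bp_i)(\delta+bp_i)-bp_i=c\delta-b^2p_i(1-p_i)\ge c\delta-b^2/4\ge0.$$

The definition of $c_i$ gives

$$c_i(1-x_i)=(\delta+b)x_i-bp_i=\gamma_i+b(1-p_i)x_i.\tag{7}$$

Since $x_i\le c+bp_i\le1-\delta$, we conclude that $0\le c_i\le c$.

Start with the points $X=(\mathbf 0,x_B)$, $Z=(o_A,x_B)$ and $Y=(\mathbf 1,x_B)$. Go through the items $i\in A$ in sorted order, and set coordinate $i$ of all three points to $x_i$. We always have $X\le Z\le Y$, and all three points end at $x$.

Just before step $i$, we have $X=X^i$ and $Y=Y^i$. Put $\sigma=\partial_iF(X^i)$ and $\tau=\partial_iF(Y^i)$, so that $\tau\le\partial_iF(Z)\le\sigma$ by (4). The step changes $F(X)$ by $x_i\sigma$ and $F(Y)$ by $-(1-x_i)\tau$. Since $o_i\in\{0,1\}$, it changes $F(Z)$ by

$$(x_i-o_i)\,\partial_iF(Z)\ \ge\ (1-o_i)x_i\tau-o_i(1-x_i)\sigma\ =\ (1-p_i)x_i\tau-p_i(1-x_i)\sigma-\frac{g_id_i}{b}.$$

Multiply the changes at $X$, $Z$ and $Y$ by $\delta$, $b$ and $c_i$, respectively. By (7), their sum is at least $\gamma_i(\sigma-\tau)-g_id_i\ge-g_id_i$.

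Number the items of $A$ as $1,\dots,r$ in sorted order, and let $y_j$ be the value of $F(Y)$ after $j$ steps. Adding over all steps gives

$$\delta\big(F(x)-F(\mathbf 0,x_B)\big)+b\big(F(x)-F(o_A,x_B)\big)+\sum_{j=1}^rc_j(y_j-y_{j-1})\ \ge\ -\sum_{i\in A}g_id_i.$$

The $c_j$ are non-decreasing and the $y_j$ are non-negative, so

$$\sum_{j=1}^rc_j(y_j-y_{j-1})=c_ry_r-c_1y_0-\sum_{j=1}^{r-1}(c_{j+1}-c_j)y_j\ \le\ cF(x)-c_{\min}F(\mathbf 1,x_B).$$

The lemma now follows from $\delta+b+c=1$. $\square$

Taking $A=\mathbb V$ and dropping two non-negative terms proves (6) for general users. We turn to monotone users.

**Lemma A.2.** *Let $f$ be monotone, and let $g$ be the vector that Alg. 2 defines for a monotone user. Then $F(x)\ge(1-\delta)f(O)-\langle g,d\rangle$.*

*Proof.* With the partition chosen by Alg. 2, we have $c_i=c$ for all $i\in A$, and $x_B=v(\beta)$. For $s\in[0,\beta]$, define

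$$H_0(s)=F(\mathbf 0,v(s)),\qquad H_O(s)=F(o_A,v(s)),\qquad H_1(s)=F(\mathbf 1,v(s)).$$

Lemma A.1 reads

$$F(x)\ge\delta H_0(\beta)+bH_O(\beta)+cH_1(\beta)-\sum_{i\in A}g_id_i.\tag{8}$$

Let $q^0(s)$ and $q^1(s)$ be the vectors that vanish on $A$ and, for $i\in B$, have entries

$$q^0_i(s)=e^{-sp_i}\,\partial_iF(\mathbf 0,v(s)),\qquad q^1_i(s)=e^{-sp_i}\,\partial_iF(\mathbf 1,v(s)).$$

By the chain rule, $H_0'(s)=\langle q^0(s),p\rangle$ and $H_1'(s)=\langle q^1(s),p\rangle$.

Start from $(o_A,v(s))$ and raise the coordinates of $O\cap B$ to $1$, one at a time. Coordinate $i$ moves by $e^{-sp_i}$, so by (4) it adds at most $q^0_i(s)$ to the value. The final point dominates $o$, so its value is at least $f(O)$ by monotonicity. The same argument applies to $(\mathbf 1,v(s))$ with $q^1$. Writing $o=p+d$, we obtain

$$f(O)\le H_O(s)+H_0'(s)+\langle q^0(s),d\rangle,\tag{9}$$

$$f(O)\le H_1(s)+H_1'(s)+\langle q^1(s),d\rangle.\tag{10}$$

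Define

$$D=\delta\int_0^\beta\big(H_1(\beta)-H_1(s)\big)\,ds,$$

which is non-negative because $f$ is monotone. We will obtain the share $b$ from (9) with a surplus of $D$, and the share $c$ from (10) with a deficit of at most $D$.

The path $v(s)$ is non-decreasing, so (4) gives $H_O(\beta)-H_O(s)\ge H_1(\beta)-H_1(s)$. Substitute this into (9) and integrate against $\delta\,ds$, whose total weight is $\delta\beta=b$. Since $H_0(0)\ge0$, we get

$$b\,f(O)\le bH_O(\beta)+\delta H_0(\beta)-D+\Big\langle\delta\int_0^\beta q^0(s)\,ds,\ d\Big\rangle.\tag{11}$$

Next, integrate (10) against $\delta(e^s-1)\,ds$, whose total weight is $c'$. We have

$$(e^s-1)(H_1+H_1')=\big((e^s-1)H_1\big)'-H_1,$$

so the first two terms on the right of (10) contribute

$$\delta(e^\beta-1)H_1(\beta)-\delta\int_0^\beta H_1(s)\,ds=c'H_1(\beta)+D.$$

Multiplying by $c/c'\le1$ and using $D\ge0$ yields

$$c\,f(O)\le cH_1(\beta)+D+\Big\langle\frac{c\,\delta}{c'}\int_0^\beta(e^s-1)\,q^1(s)\,ds,\ d\Big\rangle.\tag{12}$$

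When we add (11) and (12), the terms $D$ cancel, and the two inner products sum to $\sum_{i\in B}g_id_i$. Combining the result with (8) and $b+c=1-\delta$ proves the lemma. $\square$

The next two lemmas let us work with functions whose marginal values are small. As in Section 4, we take $Q=1$.

**Lemma A.3.** *Let $f$ be non-negative and submodular, and let $\hat f(S)=\min_T\{f(T)+|S\triangle T|/\ell\}$. Then $0\le\hat f\le f$, the function $\hat f$ is submodular, and its marginal values lie in $[-1/\ell,1/\ell]$. It is monotone if $f$ is monotone, and it can be evaluated in polynomial time.*

*Proof.* Non-negativity is clear, and $T=S$ gives $\hat f\le f$. The triangle inequality bounds the marginal values. Let $T$ and $T'$ be minimizers for $S$ and $S'$. Checking each item separately shows that

$$|(S\cup S')\triangle(T\cup T')|+|(S\cap S')\triangle(T\cap T')|\le|S\triangle T|+|S'\triangle T'|.$$

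Together with the submodularity of $f$, this gives $\hat f(S\cup S')+\hat f(S\cap S')\le\hat f(S)+\hat f(S')$.

If $f$ is monotone and $S\subseteq S'$, then $\hat f(S)\le f(T'\cap S)+|S\setminus T'|/\ell\le\hat f(S')$. Finally, $f(T)+|S\triangle T|/\ell$ is submodular in $T$, so it can be minimized in strongly polynomial time [17]. $\square$

**Lemma A.4.** *For every cover $O$ and every $\ell\ge1$, there is a set $W$ of at most $2\ell|\mathbb U|$ items such that the inequality in (3) holds for all users and all $T$ with $T\cap W=O\cap W$.*

*Proof.* Fix a user $u$. Put $w=f_u(O)\ge1$ and $\lambda(R)=w-f_u(O\triangle R)$. Then $\lambda(\emptyset)=0$ and $\lambda\le w$. Moreover, $\lambda$ is supermodular on the subsets of $O$, and also on the subsets of $\mathbb V\setminus O$.

Let $R^-$ maximize $\lambda(R)-w|R|/\ell$ over $R\subseteq O$. The maximum is non-negative, so $|R^-|\le\ell$. For every $R\subseteq O\setminus R^-$, supermodularity and maximality give

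$$\lambda(R)\le\lambda(R\cup R^-)-\lambda(R^-)\le w|R|/\ell.$$

Choose $R^+\subseteq\mathbb V\setminus O$ in the same way. If $T$ agrees with $O$ on $R^-\cup R^+$, then

$$f_u(T)\ge f_u(T\cap O)+f_u(T\cup O)-w=w-\lambda(O\setminus T)-\lambda(T\setminus O)\ge w\,(1-|T\triangle O|/\ell).$$

Since $w\ge1$ and $f_u\ge0$, this implies the inequality in (3). Let $W$ be the union of the sets $R^-\cup R^+$ over all users. $\square$

For rounding, we use two published facts.

* If $f$ is non-negative and submodular with marginal values in $[-1/\ell,1/\ell]$, and $S$ is sampled from $x$, then $\Pr[f(S)\le(1-\theta)F(x)]\le\exp(-\theta^2\ell F(x)/4)$ for every $\theta>0$ [18, Corollary 3.4].
* If a sum of independent Bernoulli variables has an integer mean, then this mean is a median [19]. By adding one more variable, a sum with any mean $\mu$ is at most $\lceil\mu\rceil$ with probability at least $1/2$.

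**Proof of Theorem 4.1.** (a) We begin with the estimates. By Lemma A.3, the values of $\hat f_u$ lie in an interval of length at most $n$, and its marginal values lie in $[-1,1]$. Each $g_i$ is a non-negative combination of expected marginal values, with total weight at most $b+c\le1$. It is therefore the mean of a random variable in $[-1,1]$ that we can sample. By Hoeffding's inequality, polynomially many samples make all the estimates accurate with probability at least $0.995$. The running time is polynomial, and $\|\tilde g\|_\infty\le1$. We assume from now on that the estimates are accurate.

Line 4 checks every set before returning it, so a set returned for some $k<|O|$ meets the claim. Consider $k=|O|$. Then $o=\mathbf 1_O$ belongs to $P$, and stability gives $\hat f_u(O)\ge1$ for all $u$.

If user $u$ causes an update, then $F_u(x)<a_u-\epsilon/4$. By (6), we have $\langle g,o-p\rangle>\epsilon/4$, and hence $\langle\tilde g,o-p\rangle\ge\epsilon/8$. With $\eta=\epsilon/(8n)$, it follows that

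$$\|p+\eta\tilde g-o\|_2^2\le\|p-o\|_2^2-\frac{\eta\epsilon}4+\eta^2n=\|p-o\|_2^2-\frac{\epsilon^2}{64n}.$$

Projection onto $P$ does not increase the distance to $o$. The squared distance starts at $k$, so there are at most $64nk/\epsilon^2$ updates. The algorithm thus reaches line 4 with $F_u(x)\ge a_u-\epsilon/2$ for every user.

Consider one sample $S$. Its expected size is at most $\beta k$, so $|S|\le\lceil\beta k\rceil$ with probability at least $1/2$. A user with $a_u\le\epsilon$ is always satisfied. For any other user, let $\mu=a_u-\epsilon/2\le1$ and $\theta=\epsilon/(2\mu)<1$. Then $(1-\theta)F_u(x)\ge a_u-\epsilon$. Since $f_u\ge\hat f_u$, we get

$$\Pr[f_u(S)<a_u-\epsilon]\le e^{-\theta^2\ell\mu/4}\le e^{-\epsilon^2\ell/16}\le\frac1{4|\mathbb U|}.$$

Each sample therefore succeeds with probability at least $1/4$. All 20 fail with probability at most $(3/4)^{20}<0.005$.

(b) Enumerate all pairs $I\subseteq W\subseteq\mathbb V$ with $|W|\le2\ell|\mathbb U|$. For each pair, run MIXCOVER on $\mathbb V\setminus W$ with the utilities $f_u(I\cup\cdot)$, and add $I$ to its output, if there is one. Return the smallest set obtained. Every such set meets the utility requirements.

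For the set $W$ that Lemma A.4 assigns to $\mathrm{OPT}$, and for $I=\mathrm{OPT}\cap W$, the set $\mathrm{OPT}\setminus W$ is an $\ell$-stable cover of the restricted instance. By part (a), with probability at least $0.99$ this run gives a set of size at most

$$|I|+\lceil\beta(|\mathrm{OPT}|-|I|)\rceil\le\lceil\beta|\mathrm{OPT}|\rceil,$$

where we used $\beta\ge\ln4>1$. $\square$

We now turn to the lower bounds. A *template* consists of:

* a finite set $E$ and a group $\mathcal G$ of permutations of $E$;
* positive integer weights $(m_j)_{j\in E}$ that are constant on the orbits of $\mathcal G$;
* two $\mathcal G$-invariant non-negative submodular functions $h_1,h_2$ on $E$, where $h_1$ is monotone;
* a set $E^*\subseteq E$ with $h_1(E^*)=h_2(E^*)=1$.

Let $\Phi_1,\Phi_2$ be the multilinear extensions of $h_1,h_2$. For $y\in[0,1]^E$, let $\bar y$ be its average under $\mathcal G$, and call $y$ *symmetric* if $y=\bar y$.

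We use the following smoothing result [16, Lemma 3.2 and the proof of Lemma 3.1]. Let $h$ be a $\mathcal G$-invariant non-negative submodular function with multilinear extension $\Phi$, and let $\epsilon>0$. There are $\rho>0$ and a continuously differentiable $\Psi:[0,1]^E\to\mathbb R_{\ge0}$ that satisfies (4), such that $|\Psi-\Phi|\le\epsilon$ everywhere and $\Psi(y)=\Psi(\bar y)$ whenever $\|y-\bar y\|_2\le\rho$. If $h$ is monotone, then $\Psi$ is non-decreasing.

**Lemma A.5.** *Suppose that some template has no symmetric point $z$ with*

$$\Phi_1(z)\ge1-\delta,\qquad\Phi_2(z)\ge b,\qquad\sum_{j\in E}m_jz_j\le\beta\sum_{j\in E^*}m_j.\tag{13}$$

*Then the query lower bound of Theorem 5.1 holds for $(\delta,b,\beta)$. If no symmetric point satisfies the first two inequalities, it holds with no restriction on $|S|$.*

*Proof.* By compactness, there is an $\epsilon\in(0,1)$ such that the inequalities in question still have no symmetric solution when each is relaxed by $3\epsilon$. Smooth $h_1$ and $h_2$ with this $\epsilon$. Let $\Psi_1,\Psi_2$ be the resulting functions, and let $\rho$ be the smaller of the two radii.

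Let $t$ be a large integer. For each orbit, create a pool of public items. Split the pool uniformly at random into clusters, with one cluster of size $tm_j$ for each $j$ in the orbit. Thus $n=\Theta(t)$. Let $y_j(S)$ be the fraction of cluster $j$ that lies in $S$, and define $f_u(S)=\Psi_u(y(S))$ for $u=1,2$.

Both utilities are non-negative, they are submodular by (4), and $f_1$ is monotone. Their marginal values are $O(1/n)$ in absolute value, since the gradients of $\Psi_1,\Psi_2$ are bounded. Set $Q=1-\epsilon$. The union of the clusters indexed by $E^*$ is a cover, so $|\mathrm{OPT}|\le t\sum_{j\in E^*}m_j$.

The vector $\bar y(S)$ depends only on the fraction of each pool that lies in $S$, and not on the random split. Call $S$ *balanced* if $\|y(S)-\bar y(S)\|_2\le\rho$. By Hoeffding's inequality for sampling without replacement, each fixed set is balanced with probability $1-e^{-\Omega(n)}$.

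Run the algorithm with the answers $\Psi_u(\bar y(S))$. Its queries and its output are then independent of the split. If it makes at most $e^{\kappa n}$ queries, for a small enough constant $\kappa>0$, all of these sets are balanced with probability $1-o(1)$. In that event, the run is identical to the run on the true utilities.

Hence, if the algorithm succeeds with probability at least $1/2$, some balanced set $S$ satisfies (2). The symmetric point $z=\bar y(S)$ then has

$$\Phi_u(z)\ge(a_u-\epsilon)(1-\epsilon)-\epsilon\ge a_u-3\epsilon\qquad(u=1,2).$$

When the size is restricted, it also has $\sum_jm_jz_j=|S|/t\le\beta\sum_{j\in E^*}m_j+1/t$. For large $t$, this contradicts the choice of $\epsilon$. $\square$

**Proof of Theorem 5.1.** We give a template for each way of violating (1). The coverage, cut and directed cut functions below appear separately in [16, Section 2]. Here two functions must be served by the same symmetric point.

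*Case 1: $b>2\sqrt\delta-2\delta$.* Let $E=\{1,2\}$ with unit weights, let $\mathcal G$ contain both permutations, and let $E^*=\{1\}$. Take $h_1(S)=\min\{|S|,1\}$, and let $h_2(S)$ be $1$ if $|S|=1$ and $0$ otherwise. At a symmetric point $(s,s)$, we have $\Phi_1=1-(1-s)^2$ and $\Phi_2=2s(1-s)$. If $\Phi_1\ge1-\delta$, then $1-s\le\sqrt\delta\le1/2$. It follows that $\Phi_2\le2\sqrt\delta(1-\sqrt\delta)<b$.

*Case 2: $\beta<\ln(1/\delta)$.* Let $E=\{1,\dots,N\}$ with unit weights and all permutations. Let $E^*=\{1\}$ and $h_1(S)=h_2(S)=\min\{|S|,1\}$. A symmetric point that obeys the size bound has all coordinates at most $\beta/N$. Thus $\Phi_1\le1-(1-\beta/N)^N$, which is below $1-\delta$ for large $N$.

*Case 3: $\beta<b/\delta$.* Let $E$ consist of the endpoints of $N$ disjoint arcs, and let $\mathcal G$ permute the arcs. Give weight $N^2$ to each tail and weight $1$ to each head. Let $h_1(S)$ be the number of heads in $S$ divided by $N-1$. Let $h_2(S)$ be the number of arcs whose tail is in $S$ and whose head is not. Let $E^*$ contain the tail of the first arc and the heads of all the other arcs.

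A symmetric point has a value $s$ on the tails and a value $r$ on the heads. The inequality $\Phi_1=Nr/(N-1)\ge1-\delta$ gives $1-r\le\delta+1/N$. The size bound gives $N^3s\le\beta(N^2+N-1)$, so $Ns\le\beta(1+1/N)$. Consequently,

$$\Phi_2=Ns(1-r)\le\beta\,(1+1/N)(\delta+1/N),$$

which is below $b$ for large $N$.

In each case (13) has no symmetric solution, and Case 1 does not use the size bound. Lemma A.5 completes the proof. $\square$

**Proof of Theorem 5.2.** We use a majority encoding in the spirit of [20]. Take a 3-CNF formula with $m\ge2$ clauses, each on three distinct variables. Set $Q=\ell=\lceil\log_2m\rceil$, and create $2\ell$ public items for each variable.

There is one user for each clause and each way of choosing $\ell$ items from each of its three variables. Her utility counts the chosen items that agree with their literal. An item agrees if the literal is positive and the item is in $S$, or if the literal is negative and the item is not in $S$. This utility is non-negative and submodular, and one item changes it by at most $1=Q/\ell$. Moreover, $|\mathbb U|\le m2^{6\ell}\le2^{7\ell}$, which is polynomial in $m$.

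If the formula is satisfiable, the items of the true variables form a cover. Conversely, let $S$ give positive utility to every user. Declare a variable true if at least $\ell$ of its items are in $S$. If some clause were false, each of its literals would have at least $\ell$ items that disagree with it, and the corresponding user would have utility zero. The assignment therefore satisfies the formula. $\square$
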